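# The exact worst-case iteration complexity of a stochastic trust-region method with inexact restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of SIRTR, the stochastic trust-region method with inexact restoration introduced by Bellavia, Krejić, Morini and Rebegoldi for minimizing an average of $N$ functions. For the standard infeasibility measure and fixed algorithmic parameters, their bound on the expected number of iterations needed to reach an $\epsilon$-stationary point is of order $N^3\epsilon^{-2}$. We prove that the unmodified method needs $O(\epsilon^{-2}+\sqrt N\,\epsilon^{-1})$ iterations, in expectation and with an exponential tail, and that this order is attained. A simple restriction on the sample sizes gives $O(\epsilon^{-2})$ uniformly in $N$. We also remove one of the two probabilistic hypotheses: the samples used for function values may be arbitrary. Only the gradient estimate must be accurate with probability greater than $1/2$, and this threshold cannot be lowered.

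**Keywords:** finite-sum minimization, inexact restoration, trust-region methods, random models, sharp complexity bounds.

**AMS subject classifications:** 65K05, 90C26, 90C60.

## 1. Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),
$$
with continuously differentiable, possibly nonconvex terms $\phi_i$. In learning and data fitting, $N$ is the number of observations, and $f_N$ is usually replaced by averages $f_I=|I|^{-1}\sum_{i\in I}\phi_i$ over subsets $I\subseteq\{1,\dots,N\}$. Since $N$ is large, its role in a complexity bound matters as much as that of the tolerance.

Stochastic trust-region methods [1, 6, 10] adapt the step length by testing such approximations. Inexact restoration (IR) [16] also governs the sample size. It regards $|I|=N$ as a constraint and weighs its violation against the objective through a merit function [2, 5, 15]. Bellavia, Krejić, Morini and Rebegoldi [3] combined the two techniques in the algorithm SIRTR and bounded its expected number of iterations.

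We give a new analysis of the same algorithm. It uses fewer hypotheses and yields the exact joint order in $N$ and in the tolerance.

Section 2 reviews the known bounds and describes our results. Section 3 states the algorithm and proves the upper bounds. Section 4 contains the matching examples.

## 2. Complexity of trust-region methods with random models

Norms are Euclidean. We write $x_k$ for the iterates, $\delta_k$ for the trust-region radii and $g_k$ for the gradient estimates. The quantity of interest is
$$
\mathcal K_\epsilon=\min\{k\ge0:\ \|\nabla f_N(x_k)\|\le\epsilon\}.
$$

With exact function values, models that are accurate with a fixed, large enough probability give almost sure convergence [1] and $\mathcal K_\epsilon=O(\epsilon^{-2})$ with an exponential tail [13]. With noisy values, bounds in expectation [6] and in high probability [7, 19] require further probabilistic conditions on the function estimates.

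SIRTR estimates function values on a sample $I_k^t$ and measures the infeasibility of a sample size $M$ by a function $h(M)$. The standard choice is
$$
h(M)=(N-M)/N. \tag{2.1}
$$
The main theorem of [3] assumes that all $f_I$ are bounded above and below at the iterates, that every $\nabla\phi_i$ is Lipschitz continuous, and that $\{g_k\}$ is bounded. It also requires the inequalities
$$
\|g_k-\nabla f_N(x_k)\|\le\nu\delta_k,\qquad \|\nabla f_{I_k^t}(x_k)-\nabla f_N(x_k)\|\le\nu\delta_k \tag{2.2}
$$
to hold with conditional probabilities $\pi_1$ and $\pi_2$, where the two estimators are independent and $p=\pi_1\pi_2>1/2$. Its conclusion is
$$
\mathbb E[\mathcal K_\epsilon]\le\frac{p}{2p-1}\,\frac{C_N}{\epsilon^2}+1. \tag{2.3}
$$
The explicit constant $C_N$ grows like $\underline h^{-3}$, where $\underline h$ is the least positive value of $h$. Two factors come from the radius below which an accurate iteration is shown to succeed, and one from the decrease of the Lyapunov function. For (2.1), the bound is therefore of order $N^3\epsilon^{-2}$.

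Convergence in probability of SIRTR was later studied in [4], again under accuracy requirements on both samples. Morini and Rebegoldi [17] analyze a modified IR method for general noisy problems. It places a floor on the penalty parameter and asks for function estimates with error $O(\delta_k^2)$ in probability. We know of no improvement of (2.3) for SIRTR, and of no lower bound for it.

Variance-reduced methods [11, 12] are assessed by the number of component evaluations, whose optimal order is $N+\sqrt N\epsilon^{-2}$ [11, 18]. Like (2.3), our results count iterations and make no claim about that other measure.

### 2.1. Our contribution

Take $h$ as in (2.1), and let $\mu$ be the parameter of SIRTR that limits how far the trial sample may fall short of the restored one. Suppose that the first inequality in (2.2) holds with conditional probability at least $\pi>1/2$. Theorem 3.7 gives
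$$
\mathbb E[\mathcal K_\epsilon]\le\frac{C}{2\pi-1}\left(\frac1{\epsilon^2}+\frac{\sqrt{\mu N}}{\epsilon}\right), \tag{2.4}
$$
together with an exponential tail. The constant $C$ is independent of $N$ when the terms and their gradients are uniformly bounded. This is also true under the hypotheses of [3], with $\pi=p$. In addition, we prove the following.

1. The second inequality in (2.2) and the independence assumption are unnecessary. The function samples may even be chosen by an adversary.
2. The upper bound on the $f_I$, the bound on $g_k$, and the Lipschitz continuity of the individual $\nabla\phi_i$ can be dropped as well. Only $\nabla f_N$ must be Lipschitz continuous. In this generality $C$ is finite but may depend on $N$.
3. The second term of (2.4) disappears if the trial sample is never smaller than the current one. The remaining order $\epsilon^{-2}$ is the best possible for first-order methods, even with exact data [8].
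4. For fixed parameters, both terms of (2.4) are attained (Theorem 4.1). The factor $(2\pi-1)^{-1}$ on the first term and the condition $\pi>1/2$ are necessary (Proposition 4.2).

The main difficulty is that the penalty parameter can become as small as a negative power of $N$. We divide the merit function by this parameter. The resulting function is not monotone, but its total increase is bounded on each range in which the parameter is halved. A small parameter shortens the accepted steps, and it also enlarges the decrease that an accepted step must deliver. Balancing these two effects produces the term $\sqrt N/\epsilon$.

The comparison of accurate and inaccurate iterations through the logarithm of the radius follows [9, 13], here with a moving threshold. The argument for almost sure convergence is modelled on [1].

## 3. The algorithm

We allow the same infeasibility measures as [3].

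**Assumption 3.1.** The function $h:\{1,\dots,N\}\to\mathbb R$ is nonincreasing, $h(N)=0$, and $0<\underline h\le h(M)\le\overline h$ for $M<N$.

At iteration $k$ the method holds a sample $I_k$ of size $N_k$ and the value $F_k=f_{I_k}(x_k)$. It selects a reference size $\widetilde N_{k+1}$ and a trial sample $I_k^t$ of size $N_{k+1}^t$. We abbreviate
$$
h_k=h(N_k),\qquad \widetilde h_k=h(\widetilde N_{k+1}),\qquad h_k^t=h(N^t_{k+1}),\qquad a_k=h_k-\widetilde h_k .
$$
Given the model $m_k(p)=f_{I_k^t}(x_k)+g_k^Tp$ and a step $p_k$, the predicted and actual reductions of the merit function are
$$
\begin{aligned}
\mathrm{Pred}_k(\theta)&=\theta\,(F_k-m_k(p_k))+(1-\theta)a_k,\\
\mathrm{Ared}_k(\theta)&=\theta\,(F_k-f_{I_k^t}(x_k+p_k))+(1-\theta)(h_k-h_k^t).
\end{aligned}
$$

> **Algorithm 3.1 (SIRTR [3]).** The data are $x_0$, a sample $I_0$ of size $N_0\ge1$, and parameters $\theta_0,r,\eta_1\in(0,1)$, $0<\delta_0<\delta_{\max}$, $\gamma>1$, $\mu,\eta_2>0$. For $k=0,1,\dots$:
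>
> 1. If $k=0$ or iteration $k-1$ was successful, pick $\widetilde N_{k+1}\in\{N_k,\dots,N\}$ with $\widetilde h_k\le rh_k$. Otherwise keep $\widetilde N_{k+1}=\widetilde N_k$.
> 2. If $N_k=N$, take $N_{k+1}^t=N$. Otherwise pick $N_{k+1}^t$ with $h_k^t-\widetilde h_k\le\mu\delta_k^2$.
> 3. Pick $I_k^t$ of size $N_{k+1}^t$ and a subsampled gradient $g_k$. Set $p_k=-\delta_kg_k/\|g_k\|$.
> 4. If $\mathrm{Pred}_k(\theta_k)\ge\eta_1a_k$, keep $\theta_{k+1}=\theta_k$. Otherwise set
> $$\theta_{k+1}=\frac{(1-\eta_1)a_k}{m_k(p_k)-F_k+a_k}.$$
> 5. The iteration is *successful* if $\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})$ and $\|g_k\|\ge\eta_2\delta_k$. In that case set $x_{k+1}=x_k+p_k$, $I_{k+1}=I_k^t$ and $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$. Otherwise set $x_{k+1}=x_k$, $I_{k+1}=I_k$ and $\delta_{k+1}=\delta_k/\gamma$.

If $g_k=0$ we put $p_k=0$, and the iteration is unsuccessful. The set of successful iterations is denoted by $\mathcal S$. An unsuccessful iteration changes neither the current size nor the reference size, so $a_k\ge(1-r)h_k$ for every $k$. Once $N_k=N$, the sample stays full.

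It is convenient to use the quantities
$$
w_k=1/\theta_k,\qquad e_k=f_{I_k^t}(x_k)-F_k,\qquad s_k=\max\{0,h_k^t-\widetilde h_k\}.
$$
They satisfy
$$
s_k\le\min\{\mu\delta_k^2,h_k^t\},\qquad h_k^t\le h_k+s_k. \tag{3.1}
$$
For $\theta=1/w>0$, the inequality $\mathrm{Pred}_k(\theta)\ge\eta_1a_k$ is equivalent to $(1-\eta_1)wa_k\ge a_k+e_k-\delta_k\|g_k\|$. When $N_k<N$, Step 4 therefore reads
$$
w_{k+1}=\max\left\{w_k,\ \frac{a_k+e_k-\delta_k\|g_k\|}{(1-\eta_1)a_k}\right\}. \tag{3.2}
$$
When $N_k=N$, we have $a_k=e_k=s_k=0$ and $w_{k+1}=w_k$. In both cases $w_{k+1}\ge w_k>1$ and $\mathrm{Pred}_k(\theta_{k+1})\ge\eta_1a_k$.

Set $P_k=w_{k+1}\mathrm{Pred}_k(\theta_{k+1})$, $A_k=w_{k+1}\mathrm{Ared}_k(\theta_{k+1})$ and $\rho=\eta_1(1-r)$. Then
$$
P_k=\delta_k\|g_k\|-e_k+(w_{k+1}-1)a_k\ \ge\ \rho\,w_{k+1}h_k, \tag{3.3}
$$
$$
A_k=P_k-E_k-(w_{k+1}-1)(h_k^t-\widetilde h_k),\qquad E_k:=f_{I_k^t}(x_k+p_k)-m_k(p_k). \tag{3.4}
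$$
The first test of Step 5 is $A_k\ge\eta_1P_k$.

**Assumption 3.2.** The $\phi_i$ are continuously differentiable and $\nabla f_N$ is $L$-Lipschitz continuous. There is a constant $f_{low}$ such that $f_I(x_k)\ge f_{low}$ for all nonempty $I$ and all iterates.

Assumptions 3.1 and 3.2 are in force for the rest of this section. The effect of the function samples is summarized by one constant $\beta$. Bounds such as (3.6) below are customary in IR methods [2, 5, 15].

**Lemma 3.1.** *There is a finite constant $\beta>0$ such that, in every run,*
$$
F_k-f_{low}\le\beta\quad\text{if } k=0 \text{ or } N_k<N, \tag{3.5}
$$
$$
|f_I(x_k)-f_N(x_k)|\le\beta h(|I|)\quad\text{for } I\in\{I_k,I_k^t\}, \tag{3.6}
$$
$$
\|\nabla f_{I_k^t}(y)-\nabla f_N(y)\|^2\le\beta h_k^t\quad\text{for } y\in[x_k,x_k+p_k]. \tag{3.7}
$$
*If $h$ is given by (2.1), $\phi_i\le f_{up}$ at the iterates, and $\|\nabla\phi_i\|\le G$ on these segments, then $\beta=\max\{f_{up}-f_{low},4G^2\}$ is admissible.*

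*Proof.* As in [3], consider the shifted merit function
$$
\Psi_k=\theta_k(F_k-f_{low}+\overline h-h_k)+h_k\ge0 .
$$
Lowering $\theta_k$ does not increase it. A successful iteration with $N_k<N$ reduces it by at least $\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\rho\underline h$. Hence the number of such iterations has a deterministic bound, and all segments $[x_k,x_k+p_k]$ with $N_k<N$ lie in a fixed ball.

The finitely many functions $f_I$ and their gradients are bounded on this ball. The left-hand sides of (3.6) and (3.7) vanish for the full sample, and $h\ge\underline h$ for every other sample. This proves the first claim.

For (2.1) and a proper subset $I$ with complement $I^c$, we have $f_I-f_N=h(|I|)(f_I-f_{I^c})$. Since $h\le1$, the second claim follows. $\Box$

We fix such a $\beta$ and define
$$
\omega=\frac{\rho}{2(1+\beta)},\qquad W=\frac{1+2\beta}{(1-\eta_1)(1-r)},\qquad \overline\mu=\max\{1,\mu\}.
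$$

### 3.1. On the penalty parameter and the trust-region radius

The results of this subsection hold for every run, whatever the quality of $g_k$. We first bound the predicted reduction from below and describe the jumps of $w_k$.

**Lemma 3.2.** *For every $k$,*
$$
P_k\ge\omega\,(\delta_k\|g_k\|+w_{k+1}h_k-\beta s_k). \tag{3.8}
$$
*If $w_{k+1}>w_k$, then*
$$
w_{k+1}h_k\le W(h_k+s_k). \tag{3.9}
$$
*If $w_{k+1}>w_k$ and $\beta s_k\le\delta_k\|g_k\|$, then $w_{k+1}\le W$.*

*Proof.* By (3.6) and (3.1), $e_k\le2\beta h_k+\beta s_k$. Using both parts of (3.3),
$$
\delta_k\|g_k\|+w_{k+1}h_k\le P_k+(2\beta+1)w_{k+1}h_k+\beta s_k\le\Big(1+\frac{2\beta+1}{\rho}\Big)P_k+\beta s_k .
$$
Since $\rho<1$, this gives (3.8).

If $w_{k+1}>w_k$, then $h_k>0$ and (3.2) yields
$$
(1-\eta_1)(1-r)w_{k+1}h_k\le a_k+e_k-\delta_k\|g_k\|\le(1+2\beta)h_k+\beta s_k-\delta_k\|g_k\| .
$$
The other two claims follow. $\Box$

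In particular,
$$
w_k\le\max\{w_0,\ W(1+\mu\delta_{\max}^2/\underline h)\}\quad\text{for all }k. \tag{3.10}
$$
Our Lyapunov function is
$$
\Phi_k=F_k-f_{low}+(w_k-1)h_k+\tfrac12\eta_1\rho\,(\overline h-h_k)\ \ge0 .
$$
Its increases and decreases are measured by
$$
J_k=(w_{k+1}-w_k)h_k,\qquad
D_k=\begin{cases}\delta_k\|g_k\|+w_{k+1}h_k,&k\in\mathcal S,\\0,&k\notin\mathcal S.\end{cases}
$$

**Lemma 3.3.** *Let $\sigma=\eta_1\omega/2$ and $\overline\Phi=\beta+(w_0+2W)\overline h$. For every $k$,*
$$
\Phi_{k+1}\le\Phi_k+J_k-\sigma D_k,\qquad J_k\le2W\overline h,\qquad \Phi_k\le\overline\Phi .
$$

*Proof.* If $k\notin\mathcal S$, then $\Phi_{k+1}=\Phi_k+J_k$. If $k\in\mathcal S$, then
$$
\Phi_{k+1}=\Phi_k+J_k-A_k+\tfrac12\eta_1\rho\,(h_k-h_k^t).
$$
We bound one half of $\eta_1P_k$ by (3.3) and the other half by (3.8). This gives
$$
A_k\ge\eta_1P_k\ge\tfrac12\eta_1\rho h_k+\sigma D_k-\sigma\beta s_k .
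$$
Since $\sigma\beta\le\eta_1\rho/2$ and $s_k\le h_k^t$, the first inequality follows.

If $J_k>0$, then $N_k<N$ and (3.9) gives $J_k\le w_{k+1}h_k\le2W\overline h$. By (3.5) we then have
$$
\Phi_{k+1}\le\Phi_k+J_k\le\beta+w_{k+1}h_k+\overline h\le\overline\Phi .
$$
If $J_k=0$, then $\Phi_{k+1}\le\Phi_k$. As $\Phi_0\le\beta+w_0\overline h$, induction completes the proof. $\Box$

We now group the iterations according to the size of the penalty parameter. Let
$$
z_k=\begin{cases}\max\{1,\mu w_k\},&N_k<N,\\ 1,&N_k=N,\end{cases}
\qquad\text{so that}\qquad w_ks_k\le z_k\delta_k^2. \tag{3.11}
$$
The *blocks* are the sets
$$
\mathcal B_j=\{k:\ N_k<N,\ 2^j\le z_k<2^{j+1}\}\quad(j=0,1,\dots),\qquad \mathcal B_*=\{k:\ N_k=N\}.
$$
They partition the iterations, and each consists of consecutive indices.

**Theorem 3.4.** *Every block $\mathcal B$ satisfies*
$$
\sum_{k\in\mathcal B}D_k\le R:=\frac{\overline\Phi+4W\overline h+2W\overline\mu\,\delta_{\max}^2}{\sigma}.
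$$
*Moreover, $\sum_{k\in\mathcal S}\delta_k\|g_k\|$ has a deterministic bound, and $\delta_k\to0$.*

*Proof.* Let $k'\le k''$ belong to $\mathcal B$. By Lemma 3.3,
$$
\sigma\sum_{k=k'}^{k''}D_k\le\overline\Phi+2W\overline h+\sum_{k=k'}^{k''-1}J_k .
$$
On $\mathcal B_*$ the last sum is zero. On $\mathcal B_j$ we split its positive terms into two classes.

If $s_k\le h_k$, then $w_{k+1}\le2W$ by (3.9). Since $w_k$ is nondecreasing, these terms add up to at most $2W\overline h$.

If $s_k>h_k$, then (3.9) and (3.1) give
$$
J_k=w_{k+1}h_k\Big(1-\frac{w_k}{w_{k+1}}\Big)\le2W\mu\delta_{\max}^2\ln\frac{w_{k+1}}{w_k}.
$$
These terms add up to at most $2W\delta_{\max}^2\,\mu\ln(w_{k''}/w_{k'})$. For $j\ge1$ the ratio $w_{k''}/w_{k'}$ is less than $2$. For $j=0$ it is less than $2/\mu$, and $\mu\ln(2/\mu)\le1$. In both cases $\mu\ln(w_{k''}/w_{k'})\le\overline\mu$, which proves the first claim.

By (3.10), the number of nonempty blocks has a deterministic bound. Hence so has $\sum_{k\in\mathcal S}\delta_k\|g_k\|$, and Step 5 gives $\sum_{k\in\mathcal S}\delta_k^2<\infty$. The radius grows by at most the factor $\gamma$ on $\mathcal S$ and is divided by $\gamma$ elsewhere. Therefore $\delta_k\to0$. $\Box$

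### 3.2. Complexity analysis

Fix $\nu\ge0$ and $\epsilon\in(0,1]$, and put $\alpha=(1-\eta_1)\omega$. We call iteration $k$ *true* if
$$
\|g_k-\nabla f_N(x_k)\|\le\nu\delta_k+\tfrac{\alpha}{4}\|\nabla f_N(x_k)\|. \tag{3.12}
$$
We write $T_k=1$ in that case and $T_k=0$ otherwise. Condition (3.12) is weaker than the first inequality in (2.2), and it does not involve $I_k^t$. Define
$$
\xi=2\eta_2+\frac1{\delta_{\max}}+\frac4\alpha\Big(\nu+\frac L2+\frac{\beta}{4\alpha}+W\Big),\qquad
\delta_k^\dagger=\frac{\epsilon}{\gamma\xi z_k}\le\delta_{\max}.
$$

The next lemma explains why the function sample needs no accuracy requirement. Its error is absorbed by the predicted gain in feasibility.

**Lemma 3.5.** *Suppose that iteration $k$ is true, $\|\nabla f_N(x_k)\|>\epsilon$ and $\delta_k\le\gamma\delta_k^\dagger$. Then $\|g_k\|\ge\epsilon/2$ and $k\in\mathcal S$.*

*Proof.* Write $\Gamma=\|\nabla f_N(x_k)\|$. We have $z_k\delta_k\le\epsilon/\xi$ and $\xi\ge\max\{4\nu,2\eta_2,2\beta\}$. By (3.12),
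$$
\|g_k\|\ge\tfrac34\Gamma-\nu\delta_k\ge\tfrac12\Gamma\ge\tfrac12\epsilon\ge\eta_2\delta_k .
$$
So the second test of Step 5 is passed.

By (3.11), $\beta s_k\le\beta z_k\delta_k^2\le\delta_k\|g_k\|$. Lemma 3.2 then gives $w_{k+1}\le\max\{w_k,W\}\le Ww_k$, whence
$$
w_{k+1}s_k\le Wz_k\delta_k^2. \tag{3.13}
$$
Next, $E_k=\int_0^1(\nabla f_{I_k^t}(x_k+tp_k)-g_k)^Tp_k\,dt$. From (3.7), the Lipschitz continuity of $\nabla f_N$ and (3.12), we get
$$
E_k\le\delta_k\sqrt{\beta h_k^t}+\Big(\nu+\frac L2\Big)\delta_k^2+\frac\alpha4\Gamma\delta_k. \tag{3.14}
$$
Young's inequality and (3.1) give
$$
\delta_k\sqrt{\beta h_k^t}\le\alpha(h_k+s_k)+\frac{\beta}{4\alpha}\delta_k^2 .
$$
We insert these bounds and (3.8) into (3.4). Using $\alpha(1+\beta)\le1$ and then (3.13), we obtain
$$
\begin{aligned}
A_k-\eta_1P_k&\ge\alpha(\delta_k\|g_k\|+h_k-\beta s_k)-E_k-(w_{k+1}-1)s_k\\
&\ge\frac\alpha4\Gamma\delta_k-\Big(\nu+\frac L2+\frac\beta{4\alpha}\Big)\delta_k^2-w_{k+1}s_k\\
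&\ge\frac\alpha4\,\delta_k\,(\epsilon-\xi z_k\delta_k)\ \ge0 .
\end{aligned}
$$
Thus the first test is passed as well. $\Box$

We shall also consider the following optional restriction on Step 2:
$$
h(N_{k+1}^t)\le2h(N_k)\quad\text{for all }k. \tag{3.15}
$$
It can always be met, and it holds whenever $N_{k+1}^t\ge N_k$.

From now on, $C$ denotes constants that depend only on $\beta,L,\nu,\overline h,\overline\mu$ and on $\theta_0,r,\eta_1,\eta_2,\gamma,\delta_0,\delta_{\max}$.

**Lemma 3.6.** *There is such a constant $C$ for which every run satisfies*
$$
\sum_{k<q}(2T_k-1)\le\Lambda_\epsilon\qquad\text{for all integers } 0\le q\le\mathcal K_\epsilon,
$$
*where*
$$
\Lambda_\epsilon=C\left(\frac1{\epsilon^2}+\frac1\epsilon\sqrt{\frac{\mu}{\underline h}}\right)\ \text{ in general},\qquad
\Lambda_\epsilon=\frac C{\epsilon^2}\ \text{ under (3.15)}. \tag{3.16}
$$

*Proof.* Let $\mathcal P$ be the set of true and successful iterations with $\|\nabla f_N(x_k)\|>\epsilon$ and $\delta_k>\delta_k^\dagger/\gamma$.

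*Size of $\mathcal P$.* For $k\in\mathcal P$, condition (3.12) and Step 5 give $\|g_k\|\ge\epsilon/2-\nu\|g_k\|/\eta_2$. With $\xi'=2\gamma^2\xi(1+\nu/\eta_2)$, it follows that
$$
D_k\ge\delta_k\|g_k\|\ge\frac{\epsilon^2}{\xi'z_k}.
$$
By Theorem 3.4, the blocks $\mathcal B_0$ and $\mathcal B_*$ together contain at most $3R\xi'\epsilon^{-2}$ elements of $\mathcal P$.

For $k\in\mathcal P\cap\mathcal B_j$ with $j\ge1$, we also have $D_k\ge w_kh_k\ge2^j\underline h/\mu$. Hence
$$
|\mathcal P\cap\mathcal B_j|\le R\min\Big\{\frac{2^{j+1}\xi'}{\epsilon^2},\ \frac{\mu}{2^j\underline h}\Big\}. \tag{3.17}
$$
For $u,v>0$, splitting the sum at $2^j=\sqrt{v/u}$ shows that $\sum_j\min\{2^ju,2^{-j}v\}\le4\sqrt{uv}$. Therefore
$$
|\mathcal P|\le\frac{3R\xi'}{\epsilon^2}+\frac{4R}{\epsilon}\sqrt{\frac{2\xi'\mu}{\underline h}}. \tag{3.18}
$$

*The other iterations.* Let $v_k=|\log_\gamma(\delta_k/\delta_k^\dagger)|$ and $v_k'=|\log_\gamma(\delta_{k+1}/\delta_k^\dagger)|$. We always have
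$$
v_k'\le v_k+1,\qquad v_{k+1}\le v_k'+|\log_\gamma(z_{k+1}/z_k)| .
$$
Consider a true iteration $k\notin\mathcal P$ with $\|\nabla f_N(x_k)\|>\epsilon$. There are two cases.

- If $\delta_k\le\delta_k^\dagger/\gamma$, the iteration is successful by Lemma 3.5, and $\delta_{k+1}=\gamma\delta_k\le\delta_k^\dagger$.
- Otherwise it is unsuccessful, because $k\notin\mathcal P$. Lemma 3.5 then forces $\delta_k>\gamma\delta_k^\dagger$.

In both cases $v_k'=v_k-1$. So whenever $\|\nabla f_N(x_k)\|>\epsilon$,
$$
2T_k-1\le v_k-v_{k+1}+2\cdot\mathbf 1_{\{k\in\mathcal P\}}+|\log_\gamma(z_{k+1}/z_k)| .
$$
The sequence $z_k$ is nondecreasing while $N_k<N$ and equals $1$ afterwards. Hence the total variation of $\log_\gamma z_k$ is at most $2\log_\gamma\overline z$, where $\overline z=\sup_kz_k$. If $\|\nabla f_N(x_k)\|>\epsilon$ for $k_0\le k<q$, summation gives
$$
\sum_{k=k_0}^{q-1}(2T_k-1)\le v_{k_0}+2|\mathcal P|+2\log_\gamma\overline z. \tag{3.19}
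$$

*Conclusion.* Take $k_0=0$. We have $v_0\le C+\log_\gamma(1/\epsilon)$, and (3.10) gives
$$
\ln\overline z\le C+\ln(1+\mu/\underline h)\le C+\sqrt{\mu/\underline h}.
$$
Together with (3.18), this proves the general bound.

Under (3.15) we have $s_k\le2h_k$. Then (3.9) gives $w_k\le\max\{w_0,3W\}$, so $\overline z\le C$. Only the blocks $\mathcal B_j$ with $2^j\le\overline z$ can be nonempty, and the first entry of the minimum in (3.17) yields $|\mathcal P|\le C\epsilon^{-2}$. $\Box$

No probability has been used so far. Let $\mathcal F_k$ be the $\sigma$-algebra generated by all choices made before iteration $k$, so that $x_k,\delta_k,N_k$ and $\theta_k$ are $\mathcal F_k$-measurable. Our only probabilistic hypothesis is
$$
\mathbb P(T_k=1\mid\mathcal F_k)\ge\pi. \tag{3.20}
$$

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, let $\epsilon\in(0,1]$, and let $\Lambda_\epsilon$ be given by (3.16). Suppose that, for some $\pi>1/2$ and every $k$, inequality (3.20) holds on the event $\{k<\mathcal K_\epsilon\}$. Then, however the function samples are chosen,*
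$$
\mathbb E[\mathcal K_\epsilon]\le\frac{\Lambda_\epsilon}{2\pi-1}.
$$
*Moreover, for every integer $q\ge\Lambda_\epsilon/(2\pi-1)$,*
$$
\mathbb P(\mathcal K_\epsilon\ge q)\le\exp\left(-\frac{((2\pi-1)q-\Lambda_\epsilon)^2}{2q}\right).
$$

*Proof.* The event $\{k<\mathcal K_\epsilon\}$ belongs to $\mathcal F_k$. By (3.20) and Lemma 3.6,
$$
(2\pi-1)\,\mathbb E[\min\{\mathcal K_\epsilon,q\}]\le\mathbb E\Big[\sum_{k<\min\{\mathcal K_\epsilon,q\}}(2T_k-1)\Big]\le\Lambda_\epsilon .
$$
Letting $q\to\infty$ proves the first bound.

Put $Y_k=2T_k-1$ for $k<\mathcal K_\epsilon$, and $Y_k=1$ otherwise. On the event $\{\mathcal K_\epsilon\ge q\}$,
$$
\sum_{k<q}\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)\le\Lambda_\epsilon-(2\pi-1)q .
$$
The summands are martingale differences. Conditionally on $\mathcal F_k$, each lies in an interval of length $2$. The Azuma–Hoeffding inequality gives the second bound. $\Box$

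For (2.1) we may take $\underline h=1/N$ and $\overline h=1$, which gives (2.4). The same estimates show that the whole sequence of gradients converges.

**Corollary 3.8.** *If (3.20) holds for all $k$ with $\pi\ge1/2$, then $\nabla f_N(x_k)\to0$ almost surely.*

*Proof.* Fix $\epsilon\in(0,1]$. The sums $\sum_{k<q}(2T_k-1)$ form a submartingale with increments $\pm1$. It cannot converge, so it is almost surely unbounded above. By (3.19), $\|\nabla f_N(x_k)\|\le\epsilon$ for infinitely many $k$.

Let $U_k=\delta_k$ if $\|\nabla f_N(x_k)\|>\epsilon$ and $\delta_k\le\gamma\delta_k^\dagger$, and let $U_k=0$ otherwise. By Lemma 3.5 and Theorem 3.4, $\sum_kU_kT_k$ has a deterministic bound. Since $U_k$ is $\mathcal F_k$-measurable,
$$
\mathbb E\sum_kU_k\le2\,\mathbb E\sum_kU_kT_k<\infty .
$$
Now $\delta_k\to0$ and $\inf_k\delta_k^\dagger>0$. Hence, almost surely, the radii at the iterations with $\|\nabla f_N(x_k)\|>\epsilon$ have a finite sum.

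Each passage of the gradient norm from above $2\epsilon$ to at most $\epsilon$ contributes at least $\epsilon/L$ to this sum. There are therefore finitely many passages, and $\limsup_k\|\nabla f_N(x_k)\|\le2\epsilon$. Let $\epsilon$ tend to zero along a sequence. $\Box$

**Remark 3.9.** Inequality (3.7) is used only to obtain (3.14). Under the hypotheses of [3], take $L$ to be the largest Lipschitz constant of the $\nabla\phi_i$, and call an iteration true when both inequalities in (2.2) hold. Then $E_k\le(2\nu+L/2)\delta_k^2$, which implies (3.14) with $2\nu$ in place of $\nu$. For the measure (2.1), Theorem 3.7 thus holds under those hypotheses with $\pi=\pi_1\pi_2$ and $\beta=f_{up}-f_{low}$. No bound on the individual gradients is needed for this comparison.

**Remark 3.10.** Suppose that $N^{-1}\sum_i\|\nabla\phi_i(x_k)-\nabla f_N(x_k)\|^2\le V_g$. By Chebyshev's inequality, the hypothesis of Theorem 3.7 is met by a uniformly drawn gradient sample of size at least
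$$
\min\left\{N,\ \frac{V_g}{(1-\pi)(\nu\delta_k+\alpha\epsilon/4)^2}\right\}.
$$
This size is $O(\epsilon^{-2})$ however small the radius becomes. The gradient sample may be contained in $I_k^t$, as in the experiments of [3].

Those experiments use $\widetilde N_{k+1}=\min\{N,\lceil\widetilde cN_k\rceil\}$ with $1<\widetilde c<2$, and sizes $N_k\ge c_0N$ for a fixed fraction $c_0$. Then $r=1-(\widetilde c-1)c_0$ is admissible. With their usual choice $\mu=100/N$, the right-hand side of (2.4) is $O(\epsilon^{-2})$ uniformly in $N$.

## 4. Worst-case examples

In this section $n=1$, $x_0=0$, and $h$ is given by (2.1). The parameters $\theta_0,r,\eta_1,\eta_2,\gamma,\mu,\delta_0,\delta_{\max}$ are arbitrary but fixed, and all constants depend only on them.

Fix a smooth function $\psi$ that is bounded together with its first two derivatives and satisfies $\psi(u)=-2u$ on $[-1,2]$. In both examples
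$$
f_N(x)=f(x):=\psi(\epsilon x),
$$
where $\epsilon$ is so small that $\epsilon\delta_{\max}\le1$ and $2\epsilon<\eta_2\delta_0$.

We follow a run only while $x_k\in[0,1/\epsilon]$. There $f'(x_k)=-2\epsilon$, so $k<\mathcal K_\epsilon$, and $f$ is affine on the trust region. Let $\widehat\delta$ be the largest number of the form $\delta_0\gamma^{-j}$, with $j$ an integer, that does not exceed $2\epsilon/\eta_2$. Then
$$
\widehat\delta\le2\epsilon/\eta_2<\gamma\widehat\delta\le\delta_0 .
$$

### 4.1. Dependence on the number of terms

In the first example a single rejected trial sample makes the penalty parameter small. Afterwards only steps of length $O(N^{-1/2})$ are accepted.

**Theorem 4.1.** *There are constants $c,B,\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and all $1\le N_0<N$, there are functions $\phi_i$ with $|\phi_i|,|\phi_i'|,|\phi_i''|\le B$ and a run of Algorithm 3.1 in which every subsampled gradient is exact and*
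$$
\mathcal K_\epsilon\ge c\left(\frac1{\epsilon^2}+\frac{\sqrt N}{\epsilon}\right).
$$

*Proof.* We take $\phi_i=f+b_i$, with offsets $b_i$ of sum zero. Then $g_k=-2\epsilon$, $p_k=\delta_k$ and $E_k=0$. By the second test of Step 5, every accepted step has length at most $\widehat\delta$. Thus every run satisfies
$$
\mathcal K_\epsilon\ge\frac{\eta_2}{2\epsilon^2}. \tag{4.1}
$$
For any fixed $C_0$, this settles the case $N\epsilon^2<C_0$, with all $b_i=0$.

Suppose now that $N\epsilon^2\ge C_0$, and define
$$
\overline\delta=\frac{\gamma}{\sqrt{\mu N}},\qquad
\lambda=\frac{2(1-\eta_1)\epsilon}{\mu\overline\delta},\qquad
t=\lfloor\mu N\gamma^2\widehat\delta^{\,2}\rfloor,\qquad
\overline w=\max\Big\{w_0,\frac1{1-\eta_1}\Big\}.
$$
For $C_0$ large and $\epsilon_0$ small we have
$$
\overline\delta\le\widehat\delta\le\frac1{2\epsilon},\qquad \lambda\ge\overline w,\qquad 2(1-\eta_1)\epsilon\widehat\delta\ge\frac{\overline w}N,\qquad 1\le t\le\frac N4. \tag{4.2}
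$$
Let $t$ offsets equal $b$, let $t$ offsets equal $-b$, and let the others be zero, where $b$ is defined by
$$
\frac{bt}{N-t}=2\epsilon\gamma\widehat\delta+\frac{(1-\eta_1)(1+\lambda)-1}{N}. \tag{4.3}
$$
The right-hand side is positive and is $O(\epsilon^2+\epsilon/\sqrt N)=O(\epsilon^2)$. Also, $t/N$ is at least a positive multiple of $\epsilon^2$. Hence $b$ is bounded by a constant, which gives $B$.

Choose $I_0$ of size $N_0$ with offsets of sum zero. This can be done with pairs $\pm b$ and zero offsets. Take $\widetilde N_{k+1}=N$ for all $k$. The run has three stages.

*Stage 1.* Until the first success, let $I_k^t$ omit one index of zero offset. For $\delta_k\ge\widehat\delta$ this is allowed by Step 2, since $\mu\widehat\delta^{\,2}\ge1/N$. Here $e_k=0$, so $w_{k+1}\le\overline w$ by (3.2).

The iterations are unsuccessful until $\delta_k=\widehat\delta$. At that iteration, (3.3), (3.4) and (4.2) give
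$$
A_k-\eta_1P_k\ge2(1-\eta_1)\epsilon\widehat\delta-\overline w/N\ge0 .
$$
The step is accepted. The sample size becomes $N-1$ and the radius becomes $\gamma\widehat\delta$.

*Stage 2.* For one iteration, let $I_k^t$ omit the $t$ indices of offset $-b$. This is allowed by the definition of $t$. Now $a_k=1/N$ and $e_k=bt/(N-t)$, so (3.2) and (4.3) give $w_{k+1}=1+\lambda$. The iteration fails the second test of Step 5, and the radius returns to $\widehat\delta$.

*Stage 3.* From now on, let $I_k^t$ omit $t_k=\lfloor\mu N\delta_k^2\rfloor$ indices of zero offset. There are enough of them, because $\delta_k\le\gamma\widehat\delta$ implies $t_k\le t$. Again $e_k=0$, so $w_k$ remains equal to $1+\lambda$. With $d_k=N-N_k$,
$$
P_k=2\epsilon\delta_k+\frac{\lambda d_k}N,\qquad A_k=2\epsilon\delta_k+\frac{\lambda(d_k-t_k)}N .
$$
The test $A_k\ge\eta_1P_k$ is therefore equivalent to
$$
\mu N\overline\delta\delta_k\ge t_k-(1-\eta_1)d_k. \tag{4.4}
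$$
Every iteration with $\delta_k\le\overline\delta$ passes both tests. Hence $\delta_k>\overline\delta/\gamma$ and $t_k\ge1$ throughout this stage. The sample never becomes full, so our choice remains admissible.

We claim that every step accepted in this stage has length at most $\ell=2\overline\delta/\eta_1$, and that $d_k\le\mu N\ell^2$. The latter holds at the start, when $d_k=1$. Assume that it holds at iteration $k$ and that a step with $\delta_k>\ell$ is accepted. Then (4.4) gives
$$
\mu N\overline\delta\delta_k\ge\eta_1\mu N\delta_k^2-1>2\mu N\overline\delta\delta_k-1 .
$$
This contradicts $\mu N\overline\delta\delta_k\ge\gamma^2>1$. So an accepted step has $\delta_k\le\ell$, and then $d_{k+1}=t_k\le\mu N\ell^2$. The claim follows by induction.

Stage 3 must cover a distance of at least $1/\epsilon-\widehat\delta\ge1/(2\epsilon)$. Therefore
$$
\mathcal K_\epsilon\ge\frac1{2\epsilon\ell}=\frac{\eta_1\sqrt{\mu N}}{4\gamma\epsilon}.
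$$
Together with (4.1), this proves the theorem. $\Box$

These examples satisfy both inequalities in (2.2) at every iteration. By Lemma 3.1, their constants $\beta$ and $L$ are independent of $N$ and $\epsilon$. For fixed parameters and fixed $\pi>1/2$, Theorems 3.7 and 4.1 thus identify the worst-case expected complexity of SIRTR as
$$
\Theta\big(\epsilon^{-2}+\sqrt N\,\epsilon^{-1}\big).
$$

### 4.2. Dependence on the probability of accuracy

The second example rests on the familiar random-walk behaviour of the radius. See [14] for the corresponding threshold in direct search.

**Proposition 4.2.** *Let $N_0=N\ge2$, $\phi_1=-f$, $\phi_2=3f$, and $\phi_i=f$ for $i>2$. At each iteration, independently, let the gradient sample be $\{1,2\}$ with probability $\pi\in(0,1)$ and $\{1\}$ otherwise. Then (3.20) holds. If $\pi>1/2$, then*
$$
\liminf_{\epsilon\to0}\ \epsilon^2\,\mathbb E[\mathcal K_\epsilon]\ge\frac{\eta_2(\gamma-1)}{4\gamma(2\pi-1)} .
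$$
*If $\pi\le1/2$, then $\epsilon^2\,\mathbb E[\mathcal K_\epsilon]\to\infty$ as $\epsilon\to0$.*

*Proof.* The sample $\{1,2\}$ gives the exact gradient, and the step is then accepted exactly when $\delta_k\le\widehat\delta$. The sample $\{1\}$ gives an ascent step, which is rejected.

Count iterations from the first time the radius equals $\widehat\delta$, and write $\delta_k=\widehat\delta\gamma^{-j_k}$. While $x_k\le1/\epsilon$, the sequence $j_k$ follows a Markov chain on $\{-1,0,1,\dots\}$ whose law does not depend on $\epsilon$. From $-1$ it moves to $0$. From $j\ge0$ it moves to $j-1$ with probability $\pi$, and to $j+1$ otherwise.

After $q$ steps the displacement is at most $\widehat\delta Z_q$, where
$$
Z_q=\sum_{k<q}\gamma^{-j_k}\mathbf 1_{\{j_k\ge0\}}.
$$
Hence $\mathcal K_\epsilon\ge\tau_\epsilon:=\inf\{q:\ Z_q\ge\eta_2/(2\epsilon^2)\}$.

For $\pi>1/2$, the stationary probability of a state $j\ge0$ is
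$$
\frac{2\pi-1}{2\pi^2}\Big(\frac{1-\pi}{\pi}\Big)^j\le2(2\pi-1).
$$
By the ergodic theorem, $Z_q/q$ converges almost surely to a constant $y\le2\gamma(2\pi-1)/(\gamma-1)$. For $\pi\le1/2$ the chain is not positive recurrent. The fraction of time it spends in any finite set tends to zero, so $Z_q/q\to y=0$.

In both cases $\liminf_{\epsilon\to0}\epsilon^2\tau_\epsilon\ge\eta_2/(2y)$ almost surely, with the value $+\infty$ when $y=0$. Fatou's lemma completes the proof. $\Box$

## 5. Conclusions

For bounded smooth terms, the standard infeasibility measure and fixed parameters, the worst-case expected number of iterations of SIRTR is of exact order $\epsilon^{-2}+\sqrt N\epsilon^{-1}$. The previous bound was of order $N^3\epsilon^{-2}$. The second term arises when a much smaller trial sample makes the penalty parameter collapse, and restriction (3.15) removes it. The only probabilistic requirement is that the gradient estimate be accurate with probability above one half. We have not determined the best dependence on $\pi$ of the term $\sqrt N/\epsilon$, nor the best dependence of the constants on $r$ and $\beta$.
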